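# Context identification without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns under changing conditions has to recognize whether it has met the current condition, or *context*, before. Existing guarantees for this decision restrict how the trajectories move, typically through stationarity and mixing, or need as much data as learning the dynamics. We determine what the decision costs for arbitrary trajectories with Gaussian noise. For $K$ operating points, long trajectories of length $n$, and error probability $\delta$, the smallest detectable accumulated squared difference between two dynamics is of exact order $(K^2\log n\log(1/\delta))^{1/3}$. This lies strictly between the order $\sqrt K$ for independent data and the order $K$ for learning. For $s$-smooth dynamics in $d$ dimensions, feedback can make testing exactly as hard as learning. Randomly perturbing the operating point restores the classical testing rate if and only if the perturbation has size at least $n^{-1/(4s+d)}$, up to logarithmic factors.

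## I. Introduction

Safe learning algorithms such as SafeOpt [2] can account for discrete changes of the environment, provided they are told which context is active. Baumann and Schön [1] remove this requirement. Their example is a pendulum carrying one of several weights. When a camera image does not settle which weight is attached, they run an experiment and compare its trajectory with stored ones.

That comparison uses the maximum mean discrepancy [3], [4] between distributions of states. It needs a common policy, stationarity, and a time shift after which samples are nearly independent. On the pendulum, only every 50th sample is kept. Transients and trajectories of a controller that is still adapting are not covered.

A natural remedy is to compare the *dynamics* at the operating points that both trajectories have visited. For estimating dynamics, mixing is known to be unnecessary [5], [6]. With independent data, however, testing is much cheaper than estimating. If there are $K$ operating points, a difference can be detected once its square, summed along the trajectory, is of order $\sqrt K$, while the estimation error on the same scale is of order $K$ [7]. How much of this advantage survives without mixing?

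The obstacle is that the path of a dynamical system depends on its noise. A system can leave an operating point just when its responses would reveal a difference. We show that this hides differences up to order $K^{2/3}$, and we construct a test that detects every larger one.

**Contributions.** We

- determine the optimal two-sample detection threshold for finitely many operating points, up to a universal constant (Theorem 1);
- prove that for smooth dynamics, testing under feedback is as hard as learning (Theorem 2);
- find how much random excitation replaces mixing, and the optimal rate for a range of weaker excitations (Theorem 3);
- obtain a context identification step that needs no stationarity, mixing, or common policy (Corollary 1).

## II. Related work

**Context identification.** The tests in [1], [4] and the wild bootstrap [8] rely on mixing. Massiani et al. [9] compare conditional distributions and allow online sampling. They turn confidence bounds for regression into a test, so their guarantee is on the scale of the estimation error. For $K$ adaptively sampled means, the confidence sets of [10] similarly give a threshold of order $K\log\log n$. We know of no earlier guarantee that is sublinear in $K$ for arbitrary trajectories.

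**Minimax testing.** For independent data, the thresholds $\sqrt K$ and $n^{d/(4s+d)}$ are classical [7]. Single-trajectory tests for Markov chains assume symmetry [11], [12], or depend on mixing or cover times [13], [14].

**Adaptively collected data.** Adaptive sampling biases sample means [15]. It also widens confidence intervals for a linear functional [16], [17]. Those results concern estimation rather than detection.

**Techniques.** Our test follows the idea of testing by betting [19], with a drift similar to that of a Brownian motion conditioned to stay in an interval [20]. Random bumps and the second-moment bound are Ingster's method [7], and piecewise constant tests for smooth alternatives appear in [21]. Proposition 3 is a quantitative form of the loss of identifiability in closed loop [18].

## III. Problem setting and background

### A. Background

The *operating point* $x_t\in\mathcal X$ consists of the state and input variables on which the dynamics depend. The *response* $z_t$ is a coordinate of the next state, scaled to unit noise variance.

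**Assumption 1.** An experiment with dynamics $g:\mathcal X\to\mathbb R$ produces
$$z_t=g(x_t)+\xi_t,\qquad t=1,\dots,n,$$
where $\xi_t$ is standard normal and independent of $x_t$ and all earlier data.

The conditional law of $x_t$ given the earlier data is arbitrary and unknown, and it may depend on $g$. A stored context is represented by a second experiment, with dynamics $f$.

**Assumption 2.** The stored and the current experiment are independent.

### B. Problem setting

We test whether $\Delta=g-f$ vanishes. No test can see a difference at points that were never visited, so we measure it by a *discrepancy* $D$ accumulated along the trajectories.

*Finite setting.* Here $\mathcal X=\{1,\dots,K\}$, and $f,g$ are arbitrary and unknown. If the two experiments visit $b$ respectively $N_b$ and $N_b'$ times, then
$$n_b=\min\{N_b,N_b'\},\qquad D=\sum_b n_b\Delta(b)^2 .$$

*Smooth setting.* Here $\mathcal X=\mathbb R^d$, and $f$ is known and subtracted from the responses. The function $\Delta$ is supported in $[0,1]^d$ and has Hölder norm $\|\Delta\|_{C^s}\le1$, where $s>d/2$. In particular, $|\Delta|\le1$. We set $D=\sum_t\Delta(x_t)^2$. An *excitation* of size $\sigma\in[0,1]$ means that
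$$x_t=\bar x_t+\sigma\zeta_t .$$
The command $\bar x_t$ is arbitrary and recorded, and $\zeta_t\sim\mathcal N(0,I_d)$ is independent of the command and the past. The case $\sigma=0$ imposes no restriction.

**Definition 1.** A possibly randomized test has *resolution* $\rho$ at level $\delta$ if, for all dynamics and all experiments,
$$\mathbb P(\text{reject})\le\delta\ \text{ when } g=f,\qquad \mathbb P(\text{accept and }D\ge\rho)\le\delta .$$

We write $\rho^*(K,n,\delta)$ for the infimum of attainable resolutions in the finite setting. In the smooth setting, we fix $\delta=1/10$ and write $\rho^*_\sigma(n)$. There, $n$ is sufficiently large, and the constants $c,C>0$ depend only on $s$ and $d$. Throughout,
$$\kappa=\log(2/\delta),\qquad L=\log(1+n),\qquad Q=(K^2L\kappa)^{1/3}.$$

## IV. Preliminaries

### A. Deviation bounds

In the finite setting, we may draw the noise in advance [22, Sec. 4.6]. Take independent Brownian motions $\beta_b,\beta_b'$. Let the noise at the $k$th visit to $b$ be $\beta_b(k)-\beta_b(k-1)$ in the current experiment and the corresponding increment of $\beta'_b$ in the stored one. Generate the operating points from their conditional laws using independent seeds. This leaves the law of the data unchanged. Put $B_b=(\beta_b-\beta_b')/\sqrt2$.

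**Lemma 1.** Let $h_b$ be progressively measurable with respect to $(\beta_b,\beta_b')$, with locally square integrable paths. Set
$$M=\sum_b\int_0^{n_b}h_b\,dB_b,\qquad V=\sum_b\int_0^{n_b}h_b^2\,dt .$$
Then $\mathbb P(M\ge\lambda V+\kappa/\lambda)\le\delta/2$ for every $\lambda>0$, and likewise for $-M$.

*Proof.* Write $M=(M_1-M_2)/\sqrt2$, where $M_1$ integrates against the $\beta_b$ and $M_2$ against the $\beta'_b$. Condition on the stored experiment and all $\beta'_b$. Each step of the current experiment selects some $b$ and then reveals a fresh unit segment of $\beta_b$. The integrand $h_b(t)\mathbb 1\{t\le N_b'\}$ is adapted on that segment. Multiplying the exponential supermartingales of the $n$ segments gives
$$\mathbb E\,e^{\sqrt2\lambda M_1-\lambda^2V}\le1 .$$
Exchanging the experiments gives the same bound for $-M_2$. By Cauchy–Schwarz, $\mathbb Ee^{\lambda M-\lambda^2V}\le1$, and Markov's inequality applies. ∎

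### B. Lower bounds

**Lemma 2.** Let $f=0$ and $\delta\le1/10$. Draw $g$ from a prior, run an experiment, and let $\bar P$ be the law of the data. Let $P_0$ be the law of the data in any experiment with $g=0$. If $\mathbb P(D\ge\rho)\ge0.9$ and some test has resolution $\rho$, then
$$\mathrm{TV}(\bar P,P_0)\ge0.7,\qquad \mathrm{KL}(\bar P\,\|\,P_0)>\kappa/4 .$$

*Proof.* The test rejects with probability at least $0.8$ under $\bar P$ and at most $\delta$ under $P_0$. By data processing, the divergence is at least $0.8\log(1/\delta)-\log2>\kappa/4$. ∎

We use the *matched null* as $P_0$. It has $g=0$ and draws each operating point, or command, from its conditional law under $\bar P$ given the observed past. In the chain rule for $\mathrm{KL}(\bar P\|P_0)$, only the responses then contribute. To bound their contribution, let $\mu$ be a random mean and $\mu'$ an independent copy. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ gives
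$$\mathrm{KL}\big(\mathbb E\,\mathcal N(\mu,I)\,\big\|\,\mathcal N(0,I)\big)\le\log\mathbb E\,e^{\langle\mu,\mu'\rangle}.\tag{1}$$

## V. Context identification without mixing

We first treat the finite setting, then smooth dynamics and excitation, and finally return to safe learning.

### A. Finitely many operating points

At each operating point, our test bets on the difference between the two experiments. The sum of its bets is forced to stay close to the sum of the observed differences. The total bet is then nearly correct whenever the trajectory leaves. The following lemma bounds the cost of this constraint.

**Lemma 3.** Let $Y(t)=\theta t+B(t)$ with a Brownian motion $B$, and let $R(t)=\sqrt{(1+t)/q}$ with $q>0$. Almost surely, the equations
$$m(t)=Y(t)-\int_0^tw\,du,\qquad w=\frac{3m}{R^2-m^2}\tag{2}$$
have a unique solution with $|m|<R$ at all times, and
$$\int_0^tw^2\,du\le2\int_0^tw\,dY+3q\log(1+t).\tag{3}$$

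*Proof.* The drift is locally Lipschitz, so there is a unique solution until $y=m/R$ reaches $\pm1$. The function $\Phi(y)=-\log(1-y^2)$ satisfies
$$\Phi'(y)/R=\tfrac23w,\qquad y\Phi'(y)\ge0,\qquad \Phi''\le2+\tfrac32(\Phi')^2 .$$
Since $dy=(dY-w\,dt)/R-y(R'/R)\,dt$, Itô's formula yields
$$3\Phi(y(t))\le2\int_0^tw\,dY-\int_0^tw^2\,du+3q\log(1+t).$$
The right side is at most $2(\int w\,dB-\frac14\int w^2)+2\theta^2t+3q\log(1+t)$. The bracket is almost surely bounded above, by the maximal inequality for exponential supermartingales. Hence $y$ does not reach $\pm1$ in finite time, and $\Phi\ge0$ gives (3). ∎

**Algorithm 1.** Set $q=K/Q$ and $A=2\sqrt{3Q^2+16\kappa^2}$.

1. For every $b$ and $k\le n_b$, subtract the $k$th stored response at $b$ from the $k$th current one and divide by $\sqrt2$.
2. Join the partial sums of these differences by independent Brownian bridges. Call the resulting path $Y_b$.
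3. Solve (2) for $m_b,w_b$ and compute $T=\sum_b\int_0^{n_b}w_b\,dY_b$.
4. Reject if $T>2A$.

Itô's formula for $\Phi$ expresses $T$ through the endpoints and ordinary integrals of the paths, so computing it does not require $\theta$.

**Proposition 1.** For all $K,n$ and $\delta\in(0,1)$, Algorithm 1 has resolution $64Q+144\kappa$.

*Proof.* The bridges of $B_b$ between integer times are independent of the data. We may therefore take $Y_b(t)=\theta_bt+B_b(t)$ with $\theta_b=\Delta(b)/\sqrt2$. Put $D_0=\sum_bn_b\theta_b^2=D/2$.

Define $M,V$ as in Lemma 1 with $h_b=w_b$. Since $KqL=Q^2/\kappa$, (3) gives $V\le2T+3Q^2/\kappa$. For $\lambda=2\kappa/A\le1/4$, it follows that
$$\lambda V+\kappa/\lambda\le2\lambda T+A.\tag{4}$$
If $g=f$, then $T=M$. Lemma 1 and (4) give $T\le2A$ with probability at least $1-\delta/2$.

For general $g$, (2) gives
$$T=M+\sum_b\theta_b\int_0^{n_b}w_b\,dt=M+D_0+\sum_b\theta_bB_b(n_b)-\sum_b\theta_bm_b(n_b).$$
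By Lemma 1 with $h_b=w_b$ and with $h_b=\theta_b$, with probability at least $1-\delta$,
$$M\ge-2\lambda T-A,\qquad \sum_b\theta_bB_b(n_b)\ge-D_0/4-4\kappa .$$
On every path, $|m_b(n_b)|\le\sqrt{2n_b/q}$, and hence
$$\sum_b|\theta_bm_b(n_b)|\le\sqrt{2QD_0}\le D_0/4+2Q .$$
Together, these bounds give $D_0/2\le(1+2\lambda)T+A+4\kappa+2Q$. If the test accepts, then
$$D\le16A+16\kappa+8Q<64Q+144\kappa .\qquad∎$$

Every factor in $Q$ is necessary.

**Proposition 2.** If $\delta\le1/10$, $n\ge K^2$, and $K\ge\max\{200,L\kappa\}$, then $\rho^*(K,n,\delta)\ge cQ$ for a universal $c>0$.

*Proof.* Set
$$J=\lfloor\tfrac13\log_4n\rfloor,\qquad p=\big\lceil(K/(J\kappa))^{1/3}\big\rceil,\qquad r=1/(4p).$$
Then $cL\le J\le L$, and $r$ lies between $\frac18(J\kappa/K)^{1/3}$ and $\frac14(J\kappa/K)^{1/3}$.

Let $f=0$ and $g(K)=0$. For $b<K$, draw $g(b)$ independently. It equals $0$ with probability $1/2$, and each of the values $\pm r2^{-i}$, $0\le i<J$, with probability $1/(4J)$. The stored experiment follows a fixed schedule that visits every point at least $\lfloor n/K\rfloor$ times.

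*The experiment.* The current experiment visits $1,\dots,K-1$ in order and then rests at $K$. At a point with value $\theta=g(b)$, it runs phases $j=0,\dots,J-1$. Phase $j$ consists of $p$ batches of $4^j$ samples. After a batch whose responses sum to $S$, the experiment stays with probability $\min\{1,e^{-2\theta S}\}$ and otherwise moves to the next point. It also moves on at the end of phase $j$ if $|\theta|=r2^{-j}$ or $j=J-1$.

Each point $b<K$ receives at most $p4^J/3\le\frac23\sqrt n\le\lfloor n/K\rfloor$ samples. Thus the schedule fits into $n$ steps, and $n_b=N_b$ for $b<K$.

*Divergence.* The likelihood ratio of a batch against pure noise, multiplied by the probability of staying, is
$$e^{\theta S-4^j\theta^2/2}\min\{1,e^{-2\theta S}\}=e^{-|\theta S|-4^j\theta^2/2}.$$
This is even in $\theta$, at most one, and equal to one at $\theta=0$. Before any batch of phase $j$, the posterior of $\theta$ is therefore symmetric. It gives $|\theta|=r2^{-i}$ probability at most $1/J$ for $i\ge j$ and probability zero for $i<j$. Hence $4^j\mathbb E[\theta^2\mid\text{past}]\le4r^2/(3J)$.

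By (1), symmetry, and $\cosh u\le1+u^2$ for $|u|\le1$, each batch contributes at most $2r^4/J^2$ to the divergence from the matched null. There are at most $KJp$ batches, so
$$\mathrm{KL}(\bar P\|P_0)\le Kr^3/(2J)\le\kappa/128 .$$

*Discrepancy.* Suppose $|\theta|=r2^{-i}$. The probability of a random move after a batch of phase $j\le i$ is the total variation distance between $\mathcal N(\pm2^j\theta,1)$, which is at most $r2^{j-i}$. These probabilities sum to at most $2pr=1/2$. If phase $i$ is completed, it adds $pr^2=r/4$ to $D$.

So the points $b<K$ independently contribute at least $r/4$, each with probability at least $1/4$. By Chebyshev's inequality, at least $K/8$ of them do so with probability at least $0.9$. Then $D\ge Kr/32\ge(K^2J\kappa)^{1/3}/256$, and Lemma 2 applies. ∎

Since $\kappa\le Q$ in this range, the two propositions match.

**Theorem 1.** Let $\delta\le1/10$, $n\ge K^2$, and $K\ge\max\{200,L\kappa\}$. Up to universal constants,
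$$\rho^*(K,n,\delta)\asymp\big(K^2\,\log n\,\log(1/\delta)\big)^{1/3}.$$

**Remark 1.** The exponent $2/3$ already occurs for time-homogeneous Markov chains with known $f=0$ and $D=\sum_t\Delta(x_t)^2$. Let $r=K^{-1/3}$ and $n=\lfloor K^{4/3}/20\rfloor$. Draw $g(b)=\pm r$ uniformly for $b<K$, set $g(K)=0$, and apply the staying rule after every sample. The posterior remains symmetric, so the divergence is at most $nr^4\le1/20$. The expected number of moves is at most $K/20$. Hence $D=nr^2\asymp K^{2/3}$ with probability at least $0.9$.

**Remark 2.** Without Assumption 2, the resolution is at least of order $K$ for $n\ge K$. For $b<K$, draw $f(b)\sim\mathcal N(0,1)$, store one response $z'_b$, and put $u_b=g(b)-z_b'/2$. Compare two cases:

- We have $g=f$ and visit $b$ once with probability $1/\sqrt2$.
- We draw $\Delta(b)\sim\mathcal N(0,1/2)$ independently and visit $b$ once with probability $e^{-u_b^2/2}$.

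All remaining steps are spent at $K$, where $f=g=0$. In both cases, given the stored data, a visit has probability $1/\sqrt2$, and $u_b\sim\mathcal N(0,1/2)$ given a visit. The data thus have the same law, although $D$ is of order $K$ in the second case.

### B. Smooth dynamics

On a continuum, a controller can sample where the current estimate of $\Delta$ changes sign. This hides even more.

**Proposition 3.** If $\sigma\ge0$ is sufficiently small, then
$$\rho_\sigma^*(n)\ge c\min\{n^{d/(2s+d)},\ \sigma^{-2d/(d+2)}\}.$$
The bound holds for one deterministic feedback rule that does not depend on the context and is known to the test.

*Proof.* Let $G$ be the largest $d$th power of an integer below a small constant times this minimum. Put $h=G^{-1/d}$ and $a^2=10^{-4}G/n$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$.

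Cut the unit cube into $G$ cubes with centers $c_i$. With independent uniform angles $\vartheta_i$, define $\Delta=\sum_i\Delta_i$ by
$$\Delta_i(c_i+hu)=a\,\psi(u)\cos(2\pi u_1-\vartheta_i).$$
Since $a/h^s$ is small, $\Delta$ is admissible. It is also $Ca/h$-Lipschitz.

Divide time into $G$ periods of nearly equal length. In cube $i$, consider the segment $u=(u_1,0,\dots,0)$ with $|u_1|\le1/4$. Every realization of $\Delta$ takes opposite values at its ends, so the posterior mean of $\Delta$ has a zero on it. During period $i$, the command is the leftmost such zero. The matched null uses the same rule.

*Divergence.* The posterior mean is $Ca/h$-Lipschitz and vanishes at $\bar x_t$. By (1) and $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathrm{KL}(\bar P\|P_0)\le n\big(Ca^2\sigma^2/h^2+a^4\big)\le C\sigma^2G^{1+2/d}+G^2/n\le\tfrac12 .$$
The last step uses the choice of $G$ and $s>d/2$.

*Discrepancy.* Let $P$ be the joint law of angles and data. Let $P_i$ be that law when $\Delta_i$ is omitted from the responses. Then $\sum_i\mathrm{KL}(P\|P_i)\le na^2/2$, so by Pinsker's inequality the average of $\mathrm{TV}(P,P_i)$ is at most $1/200$.

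Under $P_i$, the angle $\vartheta_i$ is independent of the commands. In period $i$, the event $|\Delta(\bar x_t)|<a/100$ then has probability at most $0.01$. Periods have length at most $2n/G$, so under $P$ the expected fraction of such steps is at most $0.02$. Since $\sigma/h$ is small, the expected fraction with $|\Delta(x_t)-\Delta(\bar x_t)|>a/200$ is at most $0.01$.

By Markov's inequality, with probability at least $0.9$, half of the steps have $|\Delta(x_t)|\ge a/200$. Then $D\ge cG$, and Lemma 2 applies. ∎

**Theorem 2.** Without excitation, $\rho_0^*(n)\asymp n^{d/(2s+d)}$.

*Proof.* The lower bound is Proposition 3. For the upper bound, take an $\varepsilon$-net $\mathcal N$ of the class in the supremum norm, with $\log|\mathcal N|\le C\varepsilon^{-d/s}$ [23]. Reject if some $\varphi\in\mathcal N$ satisfies
$$\sum_t\big(\varphi(x_t)z_t-\tfrac12\varphi(x_t)^2\big)\ge\log(10|\mathcal N|).$$
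Under $\Delta=0$, the exponential of each sum has mean one, which gives the level.

Otherwise, take $\varphi$ within $\varepsilon$ of $\Delta$. With probability at least $0.9$, the exponential supermartingale gives $\sum_t\varphi(x_t)\xi_t\ge-\frac18\sum_t\varphi(x_t)^2-4\log10$. The sum for $\varphi$ is then at least $D/4-n\varepsilon^2-4\log10$. Choose $\varepsilon=n^{-s/(2s+d)}$. ∎

This is $n$ times the minimax squared error for *estimating* an $s$-smooth function.

**Remark 3.** In Proposition 3 with $\sigma=0$, restrict each segment to $\lceil\sqrt G\rceil$ equally spaced points and use the one nearest to the zero. The posterior mean there is at most $\pi a/\sqrt G$ in absolute value, so the proof still works. It uses $K\asymp G^{3/2}$ points. Thus the exponent $2/3$ does not rely on feedback that depends on the context.

### C. Excitation

The preceding feedback rule needs precise steering. We now ask how much excitation defeats every rule. Define
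$$\sigma_0=n^{-\frac1{4s+d}},\qquad\sigma_1=n^{-\frac3{6s+2d}},\qquad\sigma_2=n^{-\frac{d+2}{4s+2d}} .$$

**Proposition 4.** For $n^{-1/d}\le\sigma\le1$ and $0<h\le\sigma$,
$$\rho_\sigma^*(n)\le(\log n)^C\big(nh^{2s}+h^{-d/2}+(\sigma h)^{-d/3}\big).$$

*Proof.* The test correlates responses within short batches of visits. Leaving a region then disturbs only its last batch. See Appendix A. ∎

**Proposition 5.** For all $\sigma\le1$, we have $\rho^*_\sigma(n)\ge cn^{d/(4s+d)}$. For $\sigma_1\le\sigma\le\sigma_0$,
$$\rho_\sigma^*(n)\ge c\,(n\sigma^{-2s})^{d/(6s+d)}(\log n)^{-d-2}.$$

*Proof.* We extend the staying rule of Proposition 2 from points to regions. See Appendix B. ∎

**Theorem 3.** Let
$$\bar\rho=\begin{cases}n^{d/(4s+d)},&\sigma_0\le\sigma\le1,\\ (n\sigma^{-2s})^{d/(6s+d)},&\sigma_1\le\sigma\le\sigma_0,\\ \min\{\sigma^{-2d/3},\,n^{d/(2s+d)}\},&\sigma\le\sigma_1 .\end{cases}$$
Then $\rho_\sigma^*(n)\le(\log n)^C\bar\rho$. The matching bound $\rho_\sigma^*(n)\ge(\log n)^{-C}\bar\rho$ holds if $\sigma\ge\sigma_1$, if $\sigma\le\sigma_2$, or if $d=1$. For all $\sigma\le\sigma_1$, we have $\rho^*_\sigma(n)\ge(\log n)^{-C}n^{d/(3s+d)}$.

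*Proof.* Apply Proposition 4 in the three ranges with
$$h=\sigma_0^2,\qquad h=(n^3\sigma^d)^{-1/(6s+d)},\qquad h=\sigma,$$
respectively. The test of Theorem 2 supplies the bound $n^{d/(2s+d)}$, which also covers $\sigma<n^{-1/d}$. Propositions 3 and 5 give the matching lower bounds.

For the last claim, note that an excitation of size $\sigma_1$ is the sum of one of size $\sigma$ and an independent Gaussian vector. A test can sample this decomposition from its conditional law and add the second part to the command. Hence $\rho^*_{\sigma_1}\le\rho^*_\sigma$. ∎

In every dimension, the classical rate is therefore attainable exactly when $\sigma\ge\sigma_0$, up to logarithmic factors. This critical size is the square root of the classical testing bandwidth $n^{-2/(4s+d)}$.

### D. Safe learning

**Corollary 1.** In the finite setting, suppose that $m$ contexts are stored, each through an experiment independent of the current one. Run Algorithm 1 against each at level $\delta/m$. With probability at least $1-\delta$, every stored context with dynamics $g$ is accepted, and every accepted context has
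$$D<64\big(K^2L\log(2m/\delta)\big)^{1/3}+144\log(2m/\delta).$$

*Proof.* Apply Proposition 1 and a union bound. ∎

If all other stored contexts exceed this discrepancy, the procedure returns the current context or correctly declares it new. This is the property that the safe learner in [1] needs from its identification step. The experiments may use different policies, and these may adapt while running. By Remark 2, the stored trajectories should be held out from the design of the current policy.

## VI. Comparison and limitations

The table lists resolutions without logarithmic factors.

| Setting | Independent uniform operating points | Any trajectory, via confidence sets | Any trajectory, optimal |
|---|---|---|---|
| $K$ points | $K^{1/2}$ | $K$ | $K^{2/3}$ |
| Smooth, $\sigma=0$ | $n^{d/(4s+d)}$ | $n^{d/(2s+d)}$ | $n^{d/(2s+d)}$ |
| Smooth, $\sigma=\sigma_1$ | $n^{d/(4s+d)}$ | $n^{d/(2s+d)}$ | $n^{d/(3s+d)}$ |
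| Smooth, $\sigma\ge\sigma_0$ | $n^{d/(4s+d)}$ | $n^{d/(2s+d)}$ | $n^{d/(4s+d)}$ |

The results assume Gaussian noise of known variance. The smooth upper bounds also use a known reference, and Proposition 4 needs recorded excitation in every coordinate of the operating point. For $d\ge2$ and $\sigma_2<\sigma<\sigma_1$, our bounds do not match. We have not optimized constants or run experiments.

## VII. Conclusions

Contexts can be identified without stationarity or mixing, but at a polynomial price. With finitely many operating points, the detection threshold rises from $K^{1/2}$ to $K^{2/3}$, which is still well below the cost of learning. With smooth dynamics, it rises all the way to the cost of learning. An excitation that vanishes as $n^{-1/(4s+d)}$ removes this price, and no polynomially smaller one does.

## Appendix

### A. Proof of Proposition 4

Cut the unit cube into $K$ cells of side $\eta=1/\lceil\sqrt{\log n}/\sigma\rceil$. Decrease $h$ until $\eta/h$ is an integer, which costs only logarithmic factors. Let $v_b$ be the average of $\Delta^2$ over cell $b$.

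*Thinning.* Let $p_t$ be the known conditional density of $x_t$. If $x_t$ lies in cell $b$, keep the sample with probability $\inf_{x\in b}p_t(x)/p_t(x_t)$. Given the past and the event that it is kept in $b$, the point is uniform on $b$. We can thus draw the kept samples $(X_{b,k},Z_{b,k})$ from i.i.d. sequences fixed in advance, one per cell. Whether an entry is used is decided before it is revealed.

Let $N_b$ count the kept samples, and put $D'=\sum_bN_bv_b$. Outside an event of probability $1/n$, we have $|x_t-\bar x_t|\le C\sigma\sqrt{\log n}$, and then a point in the unit cube is kept with probability at least $c$. So the conditional mean of the $t$th increment of $D'$ is at least $c(\mathbb E[\Delta(x_t)^2\mid\text{past}]-1/n)$.

The increments of $D$ and $D'$ lie in $[0,1]$. For such variables, $\mathbb Ee^{U}\le e^{2\mathbb EU}$ and $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Applying these conditionally gives $D\le C(D'+1)$ with probability at least $0.98$.

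*Features.* Cut every cell into $B=(\lceil s\rceil\eta/h)^d$ equal subcubes. Let $y_{b,k}\in\mathbb R^B$ have the entry $\sqrt BZ_{b,k}$ at the subcube containing $X_{b,k}$, and zeros elsewhere. Write $y_{b,k}=\mu_b+e_{b,k}$ with $e_{b,k}$ centered. Its covariance is at most $2I$. If $\bar\Delta$ denotes the subcube averages of $\Delta$, then $|\mu_b|^2$ is the cell average of $\bar\Delta^2$.

On a cube of side $h$, the function $\Delta$ is within $Ch^s$ of a polynomial of degree less than $\lceil s\rceil$. Such a polynomial is determined by its averages over the $\lceil s\rceil^d$ subcubes. Equivalence of norms on polynomials, used on these cubes and on the whole cell, gives
$$|\mu_b|^2\le v_b\le C(|\mu_b|^2+h^{2s}),\qquad \sup_{x\in b}|\Delta(x)|\le C(\sqrt{v_b}+\eta^s).\tag{5}$$

*The test.* Let $q=\lceil(K^2h^d)^{1/3}\rceil$. For each $j\ge1$, divide the indices in $(q2^j,q2^{j+1}]$ into $q$ consecutive batches of length $\ell=2^j$. Define
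$$T=\sum_b\sum_{k\le\min\{N_b,4q\}}(Z_{b,k}^2-1)+\sum_b\sum_{\text{batches}}\frac2{\ell-1}\sum_{k'<k\le N_b}\langle y_{b,k'},y_{b,k}\rangle ,$$
where $k',k$ belong to the batch. Reject if $T>\tau=C\sqrt{KqB\log n}$.

Suppose that $m\ge1$ entries of a batch are used, and let $E$ be the sum of their $e_{b,k}$. The batch contributes
$$\frac{m(m-1)}{\ell-1}|\mu_b|^2+2\,\frac{m-1}{\ell-1}\langle\mu_b,E\rangle+\frac2{\ell-1}\sum_{k'<k}\langle e_{b,k'},e_{b,k}\rangle .$$
Each cell has at most one incomplete batch. Denote its sum by $E_b$, with $E_b=0$ if there is none. When $N_b>4q$, complete batches cover at least $N_b/4$ indices. With (5), we obtain
$$T\ge cD'-Cnh^{2s}+M+2\sum_b\sum_{2q<k\le N_b}\langle\mu_b,e_{b,k}\rangle-2\sum_b|\langle\mu_b,E_b\rangle| .\tag{6}$$
Here $M$ collects the centered squares $Z_{b,k}^2-1-v_b$ and the terms quadratic in $e$.

*The three error terms.* First, $M$ is a sum of two martingales. Their variances are at most $CKq$ and $16B\cdot Kq\log_2n$, because each batch contributes at most $16B$. So $|M|\le\tau$ with probability at least $0.98$. When $\Delta=0$, we have $T=M$, which gives the level.

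Second, the double sum in (6) is a martingale with predictable variation at most $2D'$. The Dubins–Savage inequality [24] states that a square integrable martingale $S$ starting at zero satisfies
$$\mathbb P(\exists t:S_t\ge\lambda\langle S\rangle_t+u)\le(1+\lambda u)^{-1}\qquad(\lambda,u>0).$$
For any fixed $\varepsilon>0$, the double sum is thus at least $-\varepsilon D'-C/\varepsilon$ with probability at least $0.99$.

Third, $\langle\mu_b,y_{b,k}\rangle=\bar\Delta(X_{b,k})Z_{b,k}$. For $r\ge2$, its $r$th absolute moment is at most $r!\,C^rv_b\sup_{x\in b}|\Delta(x)|^{r-2}$. Apply Bernstein's inequality and (5) to all of the at most $Kn$ initial segments of batches in the sequences drawn in advance. With probability at least $0.99$, every such sum satisfies
$$|\langle\mu_b,E\rangle|\le C\log n\,(\sqrt{\ell v_b}+\eta^s).$$
The incomplete batch has $\ell\le N_b/q$, and $K\eta^s\le\sqrt K$. Therefore
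$$\sum_b|\langle\mu_b,E_b\rangle|\le C\log n\,\big(\sqrt{KD'/q}+\sqrt K\big).$$

All these events hold together with probability above $0.9$. Taking $\varepsilon$ small in (6), acceptance then implies
$$D\le(\log n)^C\big(nh^{2s}+\sqrt{KBq}+K/q\big).$$
Since $KB\asymp h^{-d}$ and $K\le(\log n)^C\sigma^{-d}$, the choice of $q$ gives the claim. ∎

### B. Proof of Proposition 5

*One batch.* Cut a cube into $B$ subcubes of side $h$, and let $\psi_j$ be the rescaled copy of $\psi$ on the $j$th one. For uniform signs $\theta_j$, set $\Delta_\theta=a\sum_j\theta_j\psi_j$. This is admissible if $a\le ch^s$.

Consider $\ell$ samples with i.i.d. operating points such that $\mathbb E\psi_j(x)^2\le C/B$. Let $P_\theta$ be their law, $\bar P$ its average over $\theta$, and $P_0$ their law for $\Delta=0$. Then
$$1+\chi^2(\bar P\|P_0)=\mathbb E_{\theta,\theta'}\big(\mathbb E_xe^{\Delta_\theta(x)\Delta_{\theta'}(x)}\big)^\ell\le e^{\ell a^4}\prod_j\cosh\big(\ell a^2\,\mathbb E\psi_j(x)^2\big).$$
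Hence
$$\mathrm{KL}(\bar P\|P_0)\le\ell a^4+C\ell^2a^4/B.\tag{7}$$

For the first claim, use the unit cube and i.i.d. uniform commands. The density of $x_t$ is between $c$ and $1$ on that cube. Take $\ell=n$, $h\asymp n^{-2/(4s+d)}$, and $a=ch^s$ with $c$ small. Then (7) is at most $1/2$, while $D\ge cna^2$ with probability tending to one. Lemma 2 applies.

*The experiment.* For the second claim, let $\bar\rho=(n\sigma^{-2s})^{d/(6s+d)}$. Choose $h\asymp(n^3\sigma^d)^{-1/(6s+d)}$ with $\sigma/h$ an integer, which is possible since $\sigma\ge\sigma_1$. Then
$$\bar\rho\asymp nh^{2s}\asymp(\sigma h)^{-d/3},\qquad\bar\rho\le\sigma^{-d},\qquad\bar\rho=o(\sqrt n).$$
Place $K\asymp(\sigma\sqrt{\log n})^{-d}$ cubes of side $\sigma$, called sites, in the unit cube at mutual distances at least $C\sigma\sqrt{\log n}$. Give each site $B=(\sigma/h)^d$ bumps with independent signs. Set
$$\rho=\frac{\bar\rho}{(\log n)^{d+2}},\quad a^2=\frac\rho n,\quad\ell=\Big\lceil\Big(\frac{\rho\log n}{Ka}\Big)^2\Big\rceil,\quad v=\ell a^2,\quad\gamma=4\sqrt{v\log n}.$$
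For large $n$, the function is admissible, $\ell\le n$, and $v\le\gamma<1$.

The commands aim at the center of one site in batches of length $\ell$. Let $\theta$ be the signs of that site and $\Lambda_\theta=dP_\theta/dP_0$ the likelihood ratio of a batch. After each batch, the experiment stays with probability $\min\{1,(1-\gamma)/\Lambda_\theta\}$ and otherwise moves to the next site. If all sites are used up, it aims far outside the unit cube.

With probability $1-o(1)$, no sample reaches a site other than its target. At a cost of $o(1)$ in total variation, we may therefore assume that responses involve only the target's bumps.

*Staying erases the information.* Given the operating points, $\log\Lambda_\theta$ has law $\mathcal N(-u/2,u)$ under $P_0$, for some $u\le v$. Thus
$$P_0(\Lambda_\theta<1-\gamma)\le e^{-\gamma^2/(8v)}=n^{-2}.$$
The measure of a batch followed by staying is $\min\{\Lambda_\theta,1-\gamma\}P_0$. It lies below $(1-\gamma)P_0$ and lacks at most $n^{-2}$ of its mass.

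Suppose that $\theta$ is uniform and independent of the past before a batch. By the preceding bound, redrawing $\theta$ after staying changes the joint law by at most $n^{-2}$ in total variation. After a move, the signs are fresh anyway. Introducing these redraws one batch at a time shows that the data are within $1/n$ of a model with fresh signs in every batch.

There are at most $2n/\ell=2\rho/v$ batches. By (7), the divergence of the model with fresh signs from its matched null is at most
$$2na^4+\frac{C\rho v}B\le\frac{C\rho^2}n+\frac{C\rho^3(\log n)^2}{K^2B}=o(1),$$
because $K^2B\asymp\bar\rho^3(\log n)^{-d}$. So the original data are within $o(1)$ in total variation of an experiment with $\Delta=0$.

*Discrepancy.* Each batch ends in a move with probability at most $\gamma+n^{-2}$. The expected number of moves is thus at most
$$2\rho\gamma/v+1/n\le8K/\sqrt{\log n}+1/n .$$
With probability $1-o(1)$, the sites are never used up. The function $\Delta^2$ does not depend on the signs, and the sites are translates of one another. On this event, $D/a^2$ is therefore at least a sum of $n$ i.i.d. functions of the $\zeta_t$, with values in $[0,1]$ and mean at least $c$. Hence $D\ge c\rho$ with probability tending to one, and Lemma 2 finishes the proof. ∎

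## References

[1] D. Baumann and T. B. Schön, "Safe reinforcement learning in uncertain contexts," *IEEE Trans. Robotics*, 2024. arXiv:2401.05876.

[2] F. Berkenkamp, A. Krause, and A. P. Schoellig, "Bayesian optimization with safety constraints: Safe and automatic parameter tuning in robotics," *Machine Learning*, 2021.

[3] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *JMLR*, 2012.

[4] F. Solowjow, D. Baumann, C. Fiedler, A. Jocham, T. Seel, and S. Trimpe, "A kernel two-sample test for dynamical systems," arXiv:2004.11098.

[5] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[6] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[7] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

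[8] K. Chwialkowski, D. Sejdinovic, and A. Gretton, "A wild bootstrap for degenerate kernel tests," *NeurIPS*, 2014.

[9] P.-F. Massiani, C. Fiedler, L. Haverbeck, F. Solowjow, and S. Trimpe, "A kernel conditional two-sample test," arXiv preprint, 2025.

[10] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *JMLR*, 2021.

[11] C. Daskalakis, N. Dikkala, and N. Gravin, "Testing symmetric Markov chains from a single trajectory," *COLT*, 2018.

[12] Y. Cherapanamjeri and P. L. Bartlett, "Testing symmetric Markov chains without hitting," *COLT*, 2019.

[13] G. Wolfer and A. Kontorovich, "Minimax testing of identity to a reference ergodic Markov chain," *AISTATS*, 2020.

[14] S. O. Chan, Q. Ding, and S. H. Li, "Learning and testing irreducible Markov chains via the $k$-cover time," *ALT*, 2021.

[15] J. Shin, A. Ramdas, and A. Rinaldo, "Are sample means in multi-armed bandits positively or negatively biased?" *NeurIPS*, 2019.

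[16] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *COLT*, 2023.

[17] H. Hu and D. Simchi-Levi, "Tight sequential confidence intervals for online kernel regression," arXiv:2611.19772, 2026.

[18] V. Borkar and P. Varaiya, "Adaptive control of Markov chains, I: Finite parameter set," *IEEE Trans. Automatic Control*, 1979.

[19] S. Shekhar and A. Ramdas, "Nonparametric two-sample testing by betting," *IEEE Trans. Information Theory*, 2024.

[20] F. B. Knight, "Brownian local times and taboo processes," *Trans. Amer. Math. Soc.*, 1969.

[21] E. Arias-Castro, B. Pelletier, and V. Saligrama, "Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension," *J. Nonparametric Statistics*, 2018.

[22] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[23] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

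[24] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proc. Natl. Acad. Sci. USA*, 1965.
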